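# Recovering the Key Space of a Model Edit by a Kernel Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Locate-then-edit methods change facts in a large language model (LLM) by adding a low-rank update to a weight matrix. Sun et al. (2026) proved that this update reveals the span of the edited keys and, under a separation assumption, the exact set of edited subjects. Their proof uses the Woodbury identity, a rank lemma and an explicit formula for the singular vectors. We replace all three by one observation: the matrix inverted in the update, once normalized by the covariance, fixes every vector orthogonal to the keys. The key space then follows from a one-line kernel computation, which serves for both MEMIT and AlphaEdit. We also prove the guarantee for a noisy covariance without Wedin's theorem or principal angles. All hypotheses and constants are those of the original theorems.

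## 1. Introduction

Model editing corrects or removes facts stored in an LLM at a small fraction of the cost of retraining. Locate-then-edit methods such as ROME (Meng et al., 2022), MEMIT (Meng et al., 2023) and AlphaEdit (Fang et al., 2025) represent each subject by a key vector and compute the weight update from these keys in closed form.

Sun et al. (2026) showed that the closed form can be turned against the editor. Their attack, KSTER, extracts a subspace from the update and ranks candidate subjects by their angle to it. Their main theorem states that this subspace is the span of the edited keys, and that the ranking returns exactly the edited subjects with a prescribed margin. The proof first derives a new expression for the update, although the attack sees only a subspace. This raises a question: *can the subspace be read directly from the defining formula?*

In this work, we show that it can, by looking at the vectors that are sent to zero. We make two contributions:

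- We prove key-space recovery for MEMIT and AlphaEdit by a single kernel computation. It uses no matrix inversion identity and no dimension count. The rank of the update is a consequence, and exact subject recovery follows.
- We prove the robustness theorem by following one vector at a time under the perturbation. A two-dimensional example shows that its bound is attained.

## 2. Related Work

Several works study what an edit leaves behind. Youssef et al. (2025) trace and reverse edits from the weights, Paladini et al. (2026) detect and extract them, and Baser et al. (2026) recover pre-edit answers by prompting. Testing candidates against an observed subspace is an older idea. It underlies MUSIC-type support recovery (Davies and Eldar, 2012), which Yang (2026) applies to edits, and the gradient inversion attack of Petrov et al. (2024).

The algebra also has precedents. Gupta et al. (2024) use Lagrange multipliers to write an equality-constrained update as $\Delta\mathbf W\mathbf C=\mathbf\Lambda\mathbf K^\top$, in the notation of §3. MEMIT's normal equation gives the same form. This yields one inclusion of subspaces, and equality requires a further rank argument. The push-through identity (see Henderson and Searle, 1981) shortens the Woodbury calculation, but still rewrites the update through a second inverse, of size $N\times N$. Finally, $\mathbf K\mathbf K^\top(\mathbf C+\mathbf K\mathbf K^\top)^{-1}\mathbf C$ is a parallel sum, so the MEMIT subspace identity can also be deduced from the range formula of Anderson and Duffin (1969). We use none of these results.

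The closest work is Sun et al. (2026). The attack, the assumptions, the three recovery guarantees and the final ranking step are theirs. Our contribution is the shorter route to those guarantees.

## 3. Preliminaries

### 3.1 Model Editing in LLMs

A batch of $N\ge1$ edits has a key matrix $\mathbf K\in\mathbb R^{d_{\rm in}\times N}$ and a residual matrix $\mathbf R\in\mathbb R^{d_{\rm out}\times N}$. Let $\mathbf C$ be the covariance of the preserved keys, and let $\mathbf P$ be AlphaEdit's orthogonal projection matrix. The updates are

$$
\Delta\mathbf W_{\rm MEMIT}=\mathbf R\mathbf K^\top(\mathbf C+\mathbf K\mathbf K^\top)^{-1},\tag{1}
$$

$$
\Delta\mathbf W_{\rm AlphaEdit}=\mathbf R\mathbf K^\top\mathbf P(\mathbf I+\mathbf K\mathbf K^\top\mathbf P)^{-1}.\tag{2}
$$

Norms are Euclidean for vectors and spectral for matrices. We write $\operatorname{Col}$ for the column space and $\operatorname{Row}(\mathbf M)=\operatorname{Col}(\mathbf M^\top)=(\ker\mathbf M)^\perp$ for the row space.

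### 3.2 Threat Model

The attacker knows $\Delta\mathbf W$, the editing method, and $\mathbf C$ or $\mathbf P$. For each subject $s$ in a finite set $\mathcal S_{\rm cand}$, the attacker computes a key $\mathbf k_s$ from the pre-edit model using a generic prompt. Even for an edited subject, $\mathbf k_s$ need not be a column of $\mathbf K$. The goal is to find the set $\mathcal S_{\rm ed}$ of the $N$ edited subjects.

> **Algorithm 1. KSTER subject inference (Sun et al., 2026).**
>
> 1. For MEMIT, set $\mathbf M=\Delta\mathbf W\mathbf C$ and $\mathbf x_s=\mathbf k_s$. For AlphaEdit, set $\mathbf M=\Delta\mathbf W$ and $\mathbf x_s=\mathbf P\mathbf k_s$.
> 2. Set $n=\operatorname{rank}\Delta\mathbf W$, and let $\mathbf V$ hold the top $n$ right singular vectors of $\mathbf M$.
> 3. Return the $n$ candidates with the largest scores $\rho_s=\|\mathbf V^\top\mathbf x_s\|/\|\mathbf x_s\|$.

## 4. The Kernel Argument

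### 4.1 Invariance of the Kernel

Consider MEMIT, with $\mathbf C$ positive definite and $\mathbf R$ injective. Eq. (1) says that

$$
\Delta\mathbf W\mathbf C=\mathbf R\mathbf K^\top\mathbf T^{-1},\qquad
\mathbf T=\mathbf C^{-1}(\mathbf C+\mathbf K\mathbf K^\top).\tag{3}
$$

If $\mathbf K^\top\mathbf x=\mathbf 0$, then $\mathbf T\mathbf x=\mathbf x$. Therefore

$$
\ker(\Delta\mathbf W\mathbf C)=\ker(\mathbf K^\top\mathbf T^{-1})=\mathbf T(\ker\mathbf K^\top)=\ker\mathbf K^\top.\tag{4}
$$

Taking orthogonal complements gives $\operatorname{Row}(\Delta\mathbf W\mathbf C)=\operatorname{Col}(\mathbf K)$. This is the whole proof of key-space recovery.

### 4.2 Subject Inference

The score $\rho_s$ is the cosine of the angle between $\mathbf x_s$ and $\operatorname{Row}(\mathbf M)$. By Eq. (4), the algorithm thus ranks candidates by their angle to the true key space.

**Theoretical Guarantees.** Appendix B.1 lists the assumptions. Theorem B.8 gives exact recovery for MEMIT, Theorem B.10 treats a noisy covariance, and Theorem B.12 treats AlphaEdit. The table compares the ingredients of the proofs. Throughout, labels beginning with G refer to Sun et al. (2026).

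| Step | Sun et al. (2026) | This paper |
|---|---|---|
| Rewriting the update | Woodbury identity (G.9), then one expansion per editor | Not needed |
| Number of edits | Separate rank lemma (G.10) | Consequence of Eq. (4) |
| Key space | Solve the SVD for $\mathbf V$, then show an $N\times N$ factor is invertible (G.12, G.20) | Eq. (4) |
| Ranking | Scores are cosines | Unchanged |
| Noisy covariance | Wedin's theorem and two principal-angle lemmas (G.14, G.15) | AM–GM and the triangle inequality |

## 5. Conclusion

The key space leaks from MEMIT and AlphaEdit because the inverted factor in each update, suitably normalized, acts as the identity on the orthogonal complement of that space. This fact and an elementary angle estimate give all three subject recovery guarantees for KSTER. Appendix A discusses their scope.

## Impact Statement

This work simplifies the analysis of a published attack and adds no attack capability. Designers of editing rules can use Lemma B.7 as a quick sufficient test for key-space leakage.

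## A. Limitation

As in Sun et al. (2026), the guarantees concern one batch edit in exact arithmetic, and the separation of the candidate keys is a hypothesis. We do not revisit their prompt recovery stage or their camouflage defense.

## B. Theoretical Guarantees for Subject Recovery

### B.1 Preliminaries

For $\mathbf x\neq\mathbf 0$ and a nonzero subspace $\mathcal U$ with orthogonal projector $\Pi_{\mathcal U}$, define

$$
\phi(\mathbf x,\mathcal U)=\arccos\frac{\|\Pi_{\mathcal U}\mathbf x\|}{\|\mathbf x\|}.
$$

The following are the assumptions of Sun et al. (2026, Appendix G.1). As there, the vectors $\mathbf x_s$ are understood to be nonzero, so that the scores are defined.

**Assumption B.1.** $\mathcal S_{\rm ed}\subseteq\mathcal S_{\rm cand}$.

**Assumption B.2.** $\operatorname{rank}\mathbf K=\operatorname{rank}\mathbf R=N$. For AlphaEdit, also $\operatorname{rank}(\mathbf P\mathbf K)=N$.

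**Definition B.3** (Separability). For $\gamma>0$, the candidates are *$\gamma$-separable on $\mathcal U$* if

$$
\phi(\mathbf x_t,\mathcal U)-\phi(\mathbf x_s,\mathcal U)\ge\gamma
\qquad\text{for all } s\in\mathcal S_{\rm ed},\ t\in\mathcal S_{\rm cand}\setminus\mathcal S_{\rm ed}.
$$

**Assumption B.4.** For some $\delta\theta\in(0,\pi/2)$, the candidates are $\delta\theta$-separable on $\operatorname{Col}(\mathbf K)$ for MEMIT, or on $\operatorname{Col}(\mathbf P\mathbf K)$ for AlphaEdit.

**Assumption B.5.** $\mathbf C$ is symmetric positive definite.

Sort the scores as $\rho_{(1)}\ge\rho_{(2)}\ge\cdots$. We say that Algorithm 1 *succeeds with margin $\gamma$* if it returns exactly $\mathcal S_{\rm ed}$ and

$$
\arccos\rho_{(N+1)}-\arccos\rho_{(N)}\ge\gamma.
$$

The inequality is vacuous if there are only $N$ candidates.

### B.2 Subject recovery for MEMIT

We first record the ranking step of Sun et al., which all three theorems share.

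**Lemma B.6** (Ranking). *Suppose Assumption B.1 holds and $\mathbf M$ is $\Delta\mathbf W$ times an invertible matrix. If $\operatorname{Row}(\mathbf M)$ has dimension $N$ and the candidates are $\gamma$-separable on it, then Algorithm 1 succeeds with margin $\gamma$.*

*Proof.* We have $n=\operatorname{rank}\mathbf M=N$, so the columns of $\mathbf V$ are an orthonormal basis of $\operatorname{Row}(\mathbf M)$. Hence $\arccos\rho_s=\phi(\mathbf x_s,\operatorname{Row}(\mathbf M))$. By separability, the $N$ smallest of these angles belong to the edited subjects, and every other angle exceeds them by at least $\gamma$. ∎

The next lemma is Eq. (4) in a form that also covers AlphaEdit.

**Lemma B.7** (Fixed kernel). *If $\mathbf R$ is injective, and $\mathbf T$ is invertible and fixes every vector of $\ker\mathbf L^\top$, then $\operatorname{Row}(\mathbf R\mathbf L^\top\mathbf T^{-1})=\operatorname{Col}(\mathbf L)$.*

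*Proof.* Take orthogonal complements in

$$
\ker(\mathbf R\mathbf L^\top\mathbf T^{-1})=\ker(\mathbf L^\top\mathbf T^{-1})=\mathbf T(\ker\mathbf L^\top)=\ker\mathbf L^\top.\qquad\blacksquare
$$

**Theorem B.8** (Key-space and subject recovery for MEMIT; G.12 and G.13). *Under Assumptions B.2 and B.5, the update (1) has rank $N$, and $\operatorname{Col}(\mathbf V)=\operatorname{Row}(\mathbf M)=\operatorname{Col}(\mathbf K)$. If Assumptions B.1 and B.4 also hold, Algorithm 1 succeeds with margin $\delta\theta$.*

*Proof.* Both $\mathbf C$ and $\mathbf C+\mathbf K\mathbf K^\top$ are positive definite, so the matrix $\mathbf T=\mathbf I+\mathbf C^{-1}\mathbf K\mathbf K^\top$ of Eq. (3) is invertible. It fixes every vector of $\ker\mathbf K^\top$, so Lemma B.7 gives $\operatorname{Row}(\mathbf M)=\operatorname{Col}(\mathbf K)$. Thus $\operatorname{rank}\Delta\mathbf W=\operatorname{rank}\mathbf M=N$, and the columns of $\mathbf V$ span this space. Lemma B.6 gives the last claim. ∎

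*Remark B.9* (ROME). For ROME, $N=1$ and $\Delta\mathbf W\mathbf C=\mathbf r_*\mathbf k_*^\top/(\mathbf k_*^\top\mathbf C^{-1}\mathbf k_*)$, with key $\mathbf k_*$ and residual $\mathbf r_*$. The same proof applies with $\mathbf T=\mathbf I$.

### B.3 Robustness to a perturbed covariance, for MEMIT

We use two elementary facts about the angle $\angle(\mathbf x,\mathbf y)\in[0,\pi]$ between nonzero vectors:

$$
\phi(\mathbf x,\mathcal U)=\min_{\mathbf u\in\mathcal U\setminus\{\mathbf 0\}}\angle(\mathbf x,\mathbf u),
\qquad
\angle(\mathbf x,\mathbf z)\le\angle(\mathbf x,\mathbf y)+\angle(\mathbf y,\mathbf z).\tag{5}
$$

The first is Cauchy–Schwarz, with its equality case, applied to $\langle\mathbf x,\mathbf u\rangle=\langle\Pi_{\mathcal U}\mathbf x,\mathbf u\rangle$. The second is the triangle inequality on the unit sphere.

**Theorem B.10** (Subject recovery with a noisy covariance; G.16). *Suppose Assumptions B.1, B.2, B.4 and B.5 hold for MEMIT. Let $\mathbf V_N$ be the orthonormal basis of $\operatorname{Col}(\mathbf K)$ obtained with the exact covariance. Let $\mathbf C'=\mathbf C+\Delta\mathbf C$ be symmetric positive definite, and suppose*

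$$
\varepsilon:=\|\Delta\mathbf C\|\,\|\mathbf C^{-1}\mathbf V_N\|<\sin(\delta\theta/2).
$$

*Then Algorithm 1, run with $\mathbf C'$, succeeds with margin $\delta\theta-2\arcsin\varepsilon$.*

*Proof.* Put $\mathcal U=\operatorname{Col}(\mathbf K)$. By Theorem B.8, the row space of $\Delta\mathbf W\mathbf C'=(\Delta\mathbf W\mathbf C)\mathbf C^{-1}\mathbf C'$ is $\mathcal U'=\mathbf C'\mathbf C^{-1}\mathcal U$, which has dimension $N$.

For a nonzero $\mathbf u=\mathbf V_N\mathbf a\in\mathcal U$, its image $\mathbf u'=\mathbf C'\mathbf C^{-1}\mathbf u$ satisfies

$$
\|\mathbf u'-\mathbf u\|=\|\Delta\mathbf C\,\mathbf C^{-1}\mathbf V_N\mathbf a\|\le\varepsilon\|\mathbf u\|.
$$

Squaring and applying AM–GM gives

$$
2\langle\mathbf u,\mathbf u'\rangle\ge(1-\varepsilon^2)\|\mathbf u\|^2+\|\mathbf u'\|^2\ge2\sqrt{1-\varepsilon^2}\,\|\mathbf u\|\,\|\mathbf u'\|,
$$

so $\angle(\mathbf u,\mathbf u')\le\arcsin\varepsilon$. Since $\mathbf u\mapsto\mathbf u'$ is a linear bijection from $\mathcal U$ to $\mathcal U'$, Eq. (5) yields

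$$
|\phi(\mathbf x,\mathcal U')-\phi(\mathbf x,\mathcal U)|\le\arcsin\varepsilon\qquad\text{for all }\mathbf x\ne\mathbf 0.
$$

The candidates are therefore $\gamma$-separable on $\mathcal U'$ with $\gamma=\delta\theta-2\arcsin\varepsilon>0$, and Lemma B.6 applies. ∎

*Remark B.11* (The bound is attained). Take $d_{\rm in}=2$, $N=1$, $\mathbf C=\mathbf I$, $\mathbf K=\mathbf e_1$ and any $\mathbf R\ne\mathbf 0$. Give the edited candidate the key $\mathbf e_1$, and one other candidate the key $(\cos\delta\theta,\sin\delta\theta)^\top$. For $0\le\beta\le\delta\theta/2$, let

$$
\Delta\mathbf C=\sin\beta\begin{pmatrix}-\sin\beta&\cos\beta\\ \cos\beta&\sin\beta\end{pmatrix}.
$$

Its eigenvalues are $\pm\sin\beta$, so $\mathbf C'$ is positive definite and $\varepsilon=\sin\beta$. The recovered line is spanned by $\mathbf C'\mathbf e_1=\cos\beta\,(\cos\beta,\sin\beta)^\top$, and the two candidates make angles $\beta$ and $\delta\theta-\beta$ with it. The margin is exactly $\delta\theta-2\arcsin\varepsilon$, and the scores tie when $\varepsilon=\sin(\delta\theta/2)$.

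### B.4 Subject recovery for AlphaEdit

**Theorem B.12** (Key-space and subject recovery for AlphaEdit; G.20 and G.21). *Under Assumption B.2, the update (2) has rank $N$, and $\operatorname{Col}(\mathbf V)=\operatorname{Row}(\mathbf M)=\operatorname{Col}(\mathbf P\mathbf K)$. If Assumptions B.1 and B.4 also hold, Algorithm 1 succeeds with margin $\delta\theta$.*

*Proof.* Put $\mathbf L=\mathbf P\mathbf K$ and $\mathbf T=\mathbf I+\mathbf K\mathbf L^\top$, so that Eq. (2) reads $\mathbf M=\Delta\mathbf W=\mathbf R\mathbf L^\top\mathbf T^{-1}$. The inverse exists: if $\mathbf T\mathbf x=\mathbf 0$, then

$$
0=\mathbf x^\top\mathbf P\mathbf T\mathbf x=\|\mathbf P\mathbf x\|^2+\|\mathbf L^\top\mathbf x\|^2,
$$

so $\mathbf L^\top\mathbf x=\mathbf 0$ and $\mathbf x=\mathbf T\mathbf x=\mathbf 0$.

Since $\mathbf T$ fixes every vector of $\ker\mathbf L^\top$, Lemma B.7 gives $\operatorname{Row}(\mathbf M)=\operatorname{Col}(\mathbf P\mathbf K)$. Thus $\operatorname{rank}\Delta\mathbf W=N$, and the columns of $\mathbf V$ span this space. Lemma B.6 gives the last claim. ∎
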